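# A Short Proof of Zagrodny's Theorem on the Weak* Convergence of Subdifferentials

Claude

*Autonomous unpublished manuscript*

Let $f$ be the Mosco limit of lower semicontinuous convex functions $f_n$ on a weakly compactly generated Banach space, and suppose that the $f_n$ have a common upper bound on a nonempty open set. Zagrodny proved that every subgradient of $f$ at $x$ is then the weak* limit of subgradients of $f_n$ at points $x_n\to x$ with $f_n(x_n)\to f(x)$. We give a short proof. After a normalization, $x_n$ is a minimizer of $f_n+\|\cdot\|^2$ on one fixed weakly compact convex set, and the subgradient comes from the optimality condition.

*Keywords:* Subdifferentials, Mosco convergence, weakly compactly generated spaces, Attouch's theorem

*Mathematics Subject Classification:* 49J52

## 1. Introduction

Attouch's theorem [1] says that, for proper lower semicontinuous convex functions on a reflexive Banach space, Mosco convergence is equivalent to graph convergence of the subdifferentials together with a normalization condition. Versions for general Banach spaces, based on a stronger convergence of the functions, are given in [2, 3].

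Recall that for functions on a Banach space $E$ one writes $f=\text{Mosco-}\lim f_n$ when the following hold at every $y\in E$:

**S1** $f(y)\le\liminf_n f_n(y_n)$ for all sequences $y_n$ tending weakly to $y$;

**S2** $f_n(y_n)\to f(y)$ for some sequence $y_n$ tending to $y$ in norm.

Without reflexivity these conditions do not ensure that subgradients of $f$ can be approximated in norm, see [2, Prop. 4.1] and [8, Example 1.1]. Zagrodny [8, Theorem 3.1] showed that weak* approximation is possible when $E$ is weakly compactly generated and the $f_n$ are uniformly bounded above on a nonempty open set. He also showed that this statement fails in $l_\infty$.

His proof bounds $f_n$ from below on translates of the dilates $kQ$ of a weakly compact generating set $Q$, and lets $k$ grow with $n$ by a diagonal choice. Separation then gives approximate subgradients, which are corrected by the Brøndsted–Rockafellar Theorem. Another route is provided by Correa, Pérez-Aros and Santander [4, Theorem 5.7]. They need only $\Gamma$-convergence in norm, with equicoercive conjugates, and use separable reduction through rich families and projectional skeletons. We do not reprove that stronger result. Related work includes [9, 10] and the study of derivatives of Moreau envelopes in [11]. The full texts of these three papers were not available to us for comparison.

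Here we prove Zagrodny's theorem in full with one minimization for each $n$. The proof needs no growing family of sets, diagonal choice, approximate subgradients, variational principle or separable reduction.

Two of the ideas are borrowed. Adding a squared norm is Moreau's proximal regularization, the classical tool in the reflexive case [1]. Testing subgradients on a weakly compact generating set, and passing to the whole space by means of the upper bound, comes from [8]. The simplification comes from restricting the proximal problem to a weakly compact set which contains both a sequence given by **S2** and a point near which the $f_n$ are bounded above. The sequence forces the minimizers to converge in norm. The point makes the sum rule applicable and bounds the resulting subgradients.

## 2. Preliminaries

Throughout, $E$ is a real Banach space with dual $E^*$. It is *weakly compactly generated* (WCG) if some weakly compact set $W\subset E$ has dense linear span. For a convex function $g:E\to\mathbf R\cup\{+\infty\}$ with $g(z)$ finite, we put
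$$\partial g(z):=\{z^*\in E^*\mid \langle z^*,y-z\rangle\le g(y)-g(z)\ \text{ for all } y\in E\}.$$

We use the following textbook case of the Moreau–Rockafellar sum rule, a direct consequence of the Hahn–Banach Theorem, see [6, Chapter I, Lemma 2.1 and Prop. 5.6].

**Theorem 2.1.** *Let $g,\varphi:E\to\mathbf R\cup\{+\infty\}$ be lower semicontinuous and convex, and let $g$ be bounded above near some point at which $\varphi$ is finite. If $z$ minimizes $g+\varphi$ on $E$, then there is $z^*\in\partial g(z)$ with $-z^*\in\partial\varphi(z)$.*

We also need three standard facts about a weakly compact set $C\subset E$, see [5, V.6] and [6, Chapter I].

- Its closed convex hull is weakly compact (Krein).
- Every sequence in $C$ has a weakly convergent subsequence (Eberlein–Šmulian).
- If $C$ is nonempty, every lower semicontinuous convex function attains its minimum on $C$, because such a function is weakly lower semicontinuous.

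Finally, **S1** passes to subsequences: if $y_{n_k}\to y$ weakly, then $f(y)\le\liminf_k f_{n_k}(y_{n_k})$. To see this, put $y_n:=y$ for the remaining indices.

## 3. Results

**Theorem 3.1** (Zagrodny [8]). *Let $E$ be a WCG Banach space and let $f,f_1,f_2,\ldots:E\to\mathbf R\cup\{+\infty\}$ be lower semicontinuous convex functions. Suppose that $f(x)$ is finite, $x^*\in\partial f(x)$, and*

(i) *$f=\text{Mosco-}\lim f_n$;*

(ii) *for some nonempty open set $U\subset E$ and some $c\in\mathbf R$, we have $f_n\le c$ on $U$ for all $n$.*

*Then there exist $x_n\in E$ and $x_n^*\in E^*$ such that*

(iii) *$x_n\to x$ in norm and $f_n(x_n)\to f(x)$;*

(iv) *$x_n^*\in\partial f_n(x_n)$ for all $n$;*

(v) *$x_n^*\to x^*$ in the weak\* topology.*

**Proof.** Replace each function $g\in\{f,f_1,f_2,\ldots\}$ by $y\mapsto g(x+y)-f(x)-\langle x^*,y\rangle$. This translates the graphs of the subdifferentials by $-(x,x^*)$ and preserves (i). It also preserves (ii), with another $U$ and $c$, since $x^*$ is bounded on balls. So we may assume that $x=0$, $x^*=0$ and $f\ge f(0)=0$.

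By (ii), fix $a\in E$ and $r>0$ such that $f_n(a+h)\le c$ for all $n$ and all $\|h\|\le r$. By **S2**, fix $u_n\to0$ with $f_n(u_n)\to0$. Let $W$ be weakly compact with dense span. The set $C:=W\cup\{0,a,u_1,u_2,\ldots\}$ is weakly compact, and hence so is
$$K:=\overline{\operatorname{conv}}\,(C\cup-C).$$
**Let $x_n$ minimize $f_n+\|\cdot\|^2$ on $K$.** The minimum is finite because $a\in K$.

*Proof of (iii).* Choose a subsequence along which $f_n(x_n)$ tends to its lower limit and $x_n$ tends weakly to some $y$. Then **S1** gives $\liminf_n f_n(x_n)\ge f(y)\ge0$. On the other hand, $u_n\in K$, so
$$f_n(x_n)+\|x_n\|^2\le f_n(u_n)+\|u_n\|^2\longrightarrow0 .$$
Hence $f_n(x_n)\to0$ and $\|x_n\|\to0$.

*Proof of (iv).* Let $\varphi$ equal $\|\cdot\|^2$ on $K$ and $+\infty$ elsewhere. Then $x_n$ minimizes $f_n+\varphi$ on $E$, and $f_n$ is bounded above near $a\in K$. Theorem 2.1 gives $x_n^*\in\partial f_n(x_n)$ with $-x_n^*\in\partial\varphi(x_n)$. The second inclusion implies
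$$\forall q\in K,\qquad \langle x_n^*,x_n-q\rangle\le\|q\|^2-\|x_n\|^2\le\|q\|^2. \tag{1}$$

*Proof of (v).* For $\|h\|\le r$, (iv) and (1) with $q=a$ give
$$\langle x_n^*,h\rangle=\langle x_n^*,a+h-x_n\rangle+\langle x_n^*,x_n-a\rangle\le c-f_n(x_n)+\|a\|^2 .$$
Since $f_n(x_n)\to0$, the sequence $\{x_n^*\}$ is bounded. For $q\in K$ and $0<t\le1$, applying (1) to $\pm tq\in K$ yields
$$|\langle x_n^*,q\rangle|\le t\|q\|^2+t^{-1}\|x_n^*\|\,\|x_n\|. \tag{2}$$
Letting $n\to\infty$ and then $t\to0$, we obtain $\langle x_n^*,q\rangle\to0$. Thus the bounded sequence $\{x_n^*\}$ tends to $0$ pointwise on $K$. As $K$ has dense span, $x_n^*\to0$ in the weak* topology. $\square$

**Remark 3.2.** The density of the span of $W$ was used only in the last sentence, and (2) is uniform on the bounded set $K$. So let $E$ be any Banach space, keep the other hypotheses of Theorem 3.1, and let $W\subset E$ be any weakly compact set. The same proof gives (iii) and (iv) with a bounded sequence $\{x_n^*\}$ that converges to $x^*$ uniformly on $W$.

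We end with an example showing that (ii) cannot simply be omitted, even in a separable space.

**Example 3.3.** Let $E=l_1$, with unit vectors $e_n$. For $y=(y^1,y^2,\ldots)$ put
$$f_n(y):=\begin{cases}-\sqrt{y^n},&\text{if } y^n\ge0,\\ +\infty,&\text{otherwise.}\end{cases}$$
These functions are proper, convex and lower semicontinuous. If $y_n\to y$ weakly, then $y_n\to y$ in norm by Schur's theorem, so $|y_n^n|\le\|y_n-y\|+|y^n|\to0$. This gives **S1** with $f\equiv0$, and the points $y-y^ne_n$ give **S2**.

Now let $x_n\to x$ and $x_n^*\in\partial f_n(x_n)$. Restricting $f_n$ to the line $x_n+\mathbf Re_n$ shows that $x_n^n>0$ and
$$\langle x_n^*,e_n\rangle=-\frac1{2\sqrt{x_n^n}}.$$
Since $x_n^n\to0$, we get $\|x_n^*\|\to\infty$. By the Banach–Steinhaus Theorem, $\{x_n^*\}$ has no weak* limit, although $0\in\partial f(x)$.
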